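\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{definite}{Definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\epsilon}

\begin{document}
\begin{frontmatter}

\title{The Sparsity Exponent of Stable Embeddings at Compression Factors Close to One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Known sparse random projections from $\R^n$ to $\R^d$ use about $t/\eps$ nonzeros per column to reach distortion $\eps$ with failure probability $n^{-t}$. The linear dependence on $t$ is necessary when $d$ is much smaller than $n$. We show that it disappears when only a small constant fraction of the dimensions is removed, and we determine what replaces it. Let $d=(1-\gamma)n\ge 3n/4$ and $\rho=\log(1/\eps)/\log(1/(\eps\gamma))$. Once $n$ exceeds a fixed power of $t/\eps$, the least possible number of nonzeros per row and column is $(t^{\rho}/\eps)^{\Theta(1)}$. The power of $t$ is necessary even if rows may be dense. We also reach the Johnson--Lindenstrauss failure probability $\exp(-\Omega(\eps^2d))$ with a number of nonzeros per row and column that is independent of $n$, while removing $n^{1/25}$ dimensions. Removing $n^{1-o(1)}$ dimensions in this way is impossible. The constructions shift a subspace along a chain of growing spaces, using algebraic geometry codes to recognize it with sparse matrices.
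\end{abstract}

\begin{keyword}
dimensionality reduction \sep random projection \sep restricted isometry \sep sparse \sep stable
\end{keyword}

\end{frontmatter}

\section{Introduction}
Dimensionality reduction by random projection (RP) replaces a sample $x\in\R^n$ by $Rx$, where $R\in\R^{d\times n}$ is drawn independently of the data. The squared norm should change by a factor of at most $1\pm\eps$, except with probability $\delta$. Dense matrices achieve this with $d=O(\eps^{-2}\log(1/\delta))$ \cite{JL}. If every column of $R$ has at most $s$ nonzeros, then each nonzero of the input costs $O(s)$ operations, so one wants $s$ to be small. Throughout the paper we write
\begin{equation}\label{eq:par}
\delta=n^{-t},\qquad \gamma=1-\frac dn,\qquad
\rho=\frac{\log(1/\eps)}{\log(1/(\eps\gamma))}.
\end{equation}

Much is known about the choice of $s$. Kane and Nelson \cite{KN} obtain $s=O(\eps^{-1}\log(1/\delta))$. Additional rows save a logarithmic factor \cite{Cohen,Jag}, which gives $s=O(t/\eps)$ when $d$ is large and comparable to $n$. Nelson and Nguyen \cite{NN} and H{\o}gsgaard et al.\ \cite{HKLNS} prove nearly matching lower bounds, but only when $d$ is much smaller than $n$. Chandar's lower bound \cite{Chandar} is a constant when $n/d$ is bounded. For rank and order both proportional to $n$, Guruswami, Manohar and Mosheiff \cite{GMM} prove that sparse matrices cannot have the restricted isometry property. In the other direction, \cite{GLW,IS} construct matrices with $n^\beta$ nonzeros per row whose kernels are almost Euclidean. Those results control the kernel and do not give distortion $1\pm\eps$. Table~\ref{tab} compares the bounds.

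\begin{table}[t]
\centering
\caption{Nonzeros per column for failure probability $n^{-t}$, with $t\ge1$. Both upper bounds are shown for $n\ge(t/\eps)^C$. The bounds of \cite{NN,Chandar} are converted by Lemma~\ref{lem:rip}(a).}\label{tab}
\begin{tabular}{|c|c|c|c|}
\hline
Source&Type&Dimensions&Nonzeros per column\\ \hline
\cite{KN,Cohen,Jag}&Upper&$3n/4\le d<n$&$O(t/\eps)$\\ \hline
\cite{NN}&Lower&$d<n/(64\log^3n)$&$\Omega(t)$\\ \hline
\cite{Chandar}&Lower&$d<n$&$\Omega(\min\{t,n/d\})$\\ \hline
This paper&Upper&$3n/4\le d<n$&$(t^{\rho}/\eps)^{O(1)}$\\ \hline
This paper&Lower&$d<n$&$\eps\,t^{\rho/3}$\\ \hline
\end{tabular}
\end{table}

Chen, Zhou and Ma \cite{CZM} propose the stable sparse subspace embedding (S-SSE), which has one nonzero per column and balances the rows by sampling without replacement. They state that it attains $d=O(\eps^{-2}\log(1/\delta))$. As Section~3 explains, this statement is false. Their experiments, however, let the compression factor $d/n$ rise to $1$, where the S-SSE becomes an exact isometry and independent hashing does not. This raises a question that the bounds above leave open: how much can a sparse, balanced matrix gain from $d/n$ being close to $1$?

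The gain turns out to be in the exponent of $t$. Our contributions are the following.
\begin{itemize}
\item For $3n/4\le d<n$ and $n\ge(t/\eps)^C$, we construct an embedding with $(t^\rho/\eps)^{C}$ nonzeros per row and column (Theorem~\ref{thm:upper}). Thus, for fixed $\eps$ and any $\beta>0$, a constant fraction of the dimensions can be removed with $s=O(t^\beta)$. We know of no earlier construction that does so with $s=o(t)$.
\item Every embedding has $s\ge\eps t^{\rho/3}$, whatever its entries and row lengths (Theorem~\ref{thm:lower}). So the exponent of our construction is optimal up to an absolute constant factor.
\item The relation between $d$, $\eps$ and $\delta$ stated in \cite{CZM} can be attained with $\eps^{-C}$ nonzeros per row and column and $d\le n-n^{1/25}$. With $n^\beta$ nonzeros, a constant fraction of the dimensions can be removed at failure probability $e^{-\Omega(n)}$ (Theorem~\ref{thm:exp}).
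\end{itemize}

Section~2 collects notation and known tools, and Section~3 examines the S-SSE. Section~4 describes the new embedding, which is analyzed in Section~5. The lower bound is proved in Section~6, and Section~7 closes with open questions.

\section{Preliminaries}
\subsection{Notations and linear algebra}
We assume $0<\eps\le2^{-10}$ and $n\ge10$, and we put $\eta=\eps/24$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\log$ has base $2$. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The vector $u_N\in\R^N$ has all entries equal to $N^{-1/2}$. We omit the subscript when the dimension is clear.

A matrix is \emph{$s$-sparse} if every column has at most $s$ nonzeros. It is \emph{$s$-stable} if this holds for every row as well. The sum of an $s$-stable and an $s'$-stable matrix is $(s+s')$-stable, and their product and tensor product are $ss'$-stable. A random matrix has one of these properties if all its realizations do.

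\subsection{Theoretical basis of random projections}
\begin{definite}
A random matrix $R\in\R^{d\times n}$ is an \emph{$(\eps,\delta)$-embedding} if, for each $x\in\R^n$,
\begin{equation}\label{eq:jl}
\big|\|Rx\|^2-\|x\|^2\big|\le\eps\|x\|^2
\end{equation}
with probability at least $1-\delta$. A fixed matrix has the restricted isometry property \emph{$(k,\eps)$-RIP} if \eqref{eq:jl} holds for all $x$ with at most $k$ nonzeros.
\end{definite}

\begin{lem}\label{lem:rip}
(a) \cite{BDDW} For $t\ge2$, some realization of an $(\eps,n^{-t})$-embedding is $(\lfloor t/2\rfloor,2\eps)$-RIP.

(b) \cite[Theorem 3.1]{KW} Let $k\ge40\ln(4/\delta)$ be an integer. Multiplying the columns of a real $(k,\eps/4)$-RIP matrix by independent uniform signs gives an $(\eps,\delta)$-embedding.
\end{lem}
To check the constants in (a), let $k=\lfloor t/2\rfloor$ and take a $1/4$-net of the unit sphere on each support. The nets have at most $(9n)^k<n^t$ points in total, so some realization satisfies \eqref{eq:jl} on all of them. Passing from a net to its sphere at most doubles the error.

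\begin{lem}[Hanson--Wright inequality \cite{RV}]\label{lem:hw}
For a real square matrix $M$, a vector $\sigma$ of independent uniform signs, and $a>0$,
\[
\mathbb P\big(|\sigma^\top M\sigma-\operatorname{tr}M|>a\big)\le
2\exp\big(-c\min\{a^2/\|M\|_F^2,\ a/\|M\|\}\big).
\]
\end{lem}

\begin{lem}\label{lem:exp}
If $N$ is a power of $9$, there is an $\eta^{-C}$-stable $N\times N$ matrix $B_N$ with $\|B_N\|\le1$ and $\|B_N-u_Nu_N^\top\|\le\eta/3$. We take $B_1=1$.
\end{lem}
Indeed, the Margulis--Gabber--Galil graph exists on every square number of vertices. It is $8$-regular, and its nontrivial eigenvalues have modulus at most $5\sqrt2$ \cite[Section 8]{HLW}. We raise its normalized adjacency matrix to a power $O(\log(1/\eta))$.

\section{Stable sparse subspace embedding}
The S-SSE takes $\lceil n/d\rceil$ copies of every row label, deals labels to the columns without replacement, and gives each column a random sign. In our terms it is $1$-sparse and $\lceil n/d\rceil$-stable.

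Let $n\ge2d$. By convexity, at least $n(n/d-1)$ ordered pairs of distinct columns share a row. By symmetry, columns $1$ and $2$ do so with probability at least $1/(2d)$. When this happens, the unit vector $(e_1+e_2)/\sqrt2$ is mapped to a vector of squared norm $0$ or $2$. Hence $d\ge1/(2\delta)$ is necessary, contrary to \cite[Theorem 5.3]{CZM}. This is the familiar collision obstruction for hashing \cite{KN}. The proof in \cite{CZM} breaks where a universal constant is replaced by $C_1/d$.

No other $1$-sparse distribution repairs the statement. For $d<n$, every $1$-sparse matrix has two linearly dependent columns, so Lemma~\ref{lem:rip}(a) forces $t<4$. We therefore allow more nonzeros and ask how many are needed.

\section{Stable shift embedding}
\subsection{The algorithm}
\begin{definite}
An \emph{$s_0$-stable chain} consists of spaces $\CC^{N_0},\dots,\CC^{N_L}$, isometries $J_j:\CC^{N_{j-1}}\to\CC^{N_j}$, and $N_j\times N_j$ matrices $A_j$ with $A_0=I$. All $J_j$ and $A_j$ are $s_0$-stable, and
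\[
\|A_j-P_j\|\le\eta,\qquad\text{where } P_0=I,\quad P_j=J_jP_{j-1}J_j^*.
\]
The chain is \emph{$k$-spread} if $\|P_Lx\|^2\le\eta\|x\|^2$ for all $x$ with at most $k$ nonzeros.
\end{definite}
Each $P_j$ is an orthogonal projection of rank $N_0$. Taking adjoints shows that the chain is $k$-spread exactly when no vector in the range of $P_L$ has more than a fraction $\eta$ of its squared norm on at most $k$ coordinates. Algorithm~\ref{alg} turns a chain into an embedding.

\begin{algorithm}[ht]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\caption{\textbf{Stable Shift Embedding}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A chain, and a dimension $n\ge n_0:=2\sum_{j=0}^LN_j$.
\ENSURE A real matrix $R$ with $n$ columns and $n-2N_0\lfloor n/n_0\rfloor$ rows.
\STATE Define $R_0:\bigoplus_{j=0}^L\CC^{N_j}\to\bigoplus_{j=1}^L\CC^{N_j}$ by
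\[(R_0x)_j=(I-A_j)x_j+J_jA_{j-1}x_{j-1}.\]
\STATE Identify $\CC$ with $\R^2$, so that $R_0$ is real with $n_0$ columns.
\STATE Form a block diagonal matrix with $n$ columns from $\lfloor n/n_0\rfloor$ copies of $R_0$ and an identity block.
\STATE Permute the columns uniformly at random and multiply them by independent uniform signs.
\end{algorithmic}
\end{algorithm}

\emph{\textbf{Remark 1}}. Step 1 is a finite version of Hilbert's hotel. The component of $x_j$ in the range of $P_j$ moves to level $j+1$, and the rest stays in place. Level $0$ is vacated and needs no rows. Only the component in the range of $P_L$ is lost, and it is small for sparse inputs. The algorithm removes at least a fraction $N_0/n_0$ of the dimensions.

\subsection{The quadratic chain}\label{sec:chain}
We need large, well spread subspaces whose projections are close to sparse matrices in operator norm. We obtain them from codes with the multiplication property, which go back to \cite{CC}. Let $v$ be the least power of $9$ with $v\ge114/\eta$, and let $q=v^2$. Then $1/\eps\le q\le\eps^{-C}$.

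\begin{lem}\label{lem:code}
For every integer $\ell\ge1$ there are a set $X$, whose size is a power of $9$ and at most $\ell q^2$, and $\F_q$-linear spaces $U\subseteq W$ of functions $X\to\F_q$ such that:

(i) $\dim U=\ell$, $\dim W\le20\ell$, and $ff'\in W$ for all $f,f'\in U$;

(ii) a nonzero element of $W$ vanishes on at most a fraction $\eta/3$ of $X$.
\end{lem}
\begin{proof}
Choose $m=v^i$ with $m\le\ell<vm$. If $i\ge1$, the Garcia--Stichtenoth tower \cite{GS} provides a function field over $\F_q$ of genus at most $m$ with at least $m(v-1)$ rational places. Fix a rational place $P$ and a set $X_0$ of $mv/9$ others. The Riemann--Roch spaces $U_0=\mathcal L(2mP)$ and $W_0=\mathcal L(4mP)$ satisfy $\dim U_0\ge m$ and $\dim W_0\le5m$. A nonzero element of $W_0$ has at most $4m$ zeros, which is a fraction $36/v$ of $X_0$. If $i=0$, take $X_0$ to be one point and $U_0=W_0=\F_q$.

Let $\kappa=\lceil\ell/m\rceil\le\min\{v,2\ell/m\}$ and $X=X_0\times\F_q$. Let $W$ consist of the polynomials in the second coordinate of degree less than $2\kappa$ with coefficients in $W_0$. Let $U$ be an $\ell$-dimensional space of polynomials of degree less than $\kappa$ with coefficients in $U_0$. A nonzero element of $W$ vanishes on at most a fraction $36/v+2\kappa/q\le38/v\le\eta/3$ of $X$. In particular, evaluation on $X$ is injective. Finally, $\dim W\le10m\kappa\le20\ell$.
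\end{proof}

Fix integers $r,\ell\ge1$. Choose points $\omega_1,\dots,\omega_\ell\in X$ and a basis $\phi_1,\dots,\phi_\ell$ of $U$ such that $\phi_i(\omega_{i'})$ is $1$ for $i=i'$ and $0$ otherwise. Let $\Gamma=(\F_q^r)^\ell\times W$, with elements $(a,g)$, where $a=(a_1,\dots,a_\ell)$. For $j\ge0$ put
\[
f_{a,j}=\sum_{i\le\min\{j,\ell\}}a_i\phi_i:X\to\F_q^r,\qquad
Q_j(a)=f_{a,j}\cdot f_{a,j}\in W,
\]
where the dot is the standard bilinear form on $\F_q^r$, applied pointwise. For $\omega\in X$ define
\[
\Lambda_j=\{(a,g):g=Q_j(a)\},\qquad
\Lambda_{j,\omega}=\{(a,g):g(\omega)=Q_j(a)(\omega)\}.
\]

Let $\Gamma^*$ be the dual space of $\Gamma$, and let $\psi$ be a nontrivial additive character of $\F_q$. The vectors $\chi_\xi(y)=|\Gamma|^{-1/2}\psi(y(\xi))$, $\xi\in\Gamma$, form an orthonormal basis of $\CC^{\Gamma^*}$. Sparsity always refers to the coordinate basis, indexed by $y\in\Gamma^*$. For $\Lambda\subseteq\Gamma$, let $\Pi(\Lambda)$ be the projection onto the span of $\{\chi_\xi:\xi\in\Lambda\}$. For $j\ge1$, let $T_j$ be the unitary matrix given by
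\[
T_j\chi_{(a,g)}=\chi_{(a,\,g+Q_j(a)-Q_{j-1}(a))}.
\]

Define $L_0$ by $9^{L_0}=|W||X|$, and take any $L\ge L_0+\ell$. The \emph{quadratic chain} has dimensions $N_j=9^jq^{r\ell}$ and consists of two parts.
\begin{itemize}
\item For $j\le L_0$, level $j$ is $\CC^{q^{r\ell}}\otimes\CC^{9^j}$, with $J_j=I\otimes u_9$ and $A_j=I\otimes B_{9^j}$. We index the two factors of level $L_0$ by the dual of $(\F_q^r)^\ell$ and by $W^*\times X$. This identifies that level with $\CC^{\Gamma^*}\otimes\CC^X$.
\item For $j\ge1$, level $L_0+j$ is $\CC^{\Gamma^*}\otimes\CC^X\otimes\CC^{9^j}$. With $B=B_{9^j|X|}$, we set
\begin{gather*}
J_{L_0+j}=T_j\otimes I\otimes u_9,\qquad A_{L_0+j}=(I\otimes B)\,G_j\,(I\otimes B),\\
G_j=\sum_{\omega\in X}\Pi(\Lambda_{j,\omega})\otimes e_\omega e_\omega^\top\otimes I.
\end{gather*}
\end{itemize}
For the shortest length $L=L_0+\ell$, Lemma~\ref{lem:code} gives
\begin{equation}\label{eq:size}
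n_0/N_0\le\tfrac94\,9^\ell|W||X|\le\tfrac94\,\ell\,9^\ell q^{20\ell+2}\le q^{23\ell}.
\end{equation}

\emph{\textbf{Remark 2}}. The matrix $G_j$ checks a quadratic identity by a few linear queries. This idea underlies fully linear proof systems \cite{BBCGI}, which Wang and Wu \cite{WW} recently applied to communication complexity. Placing $G_j$ between two expander steps follows the zig-zag product \cite{RVW}. Here it makes the sparsity independent of $\ell$.

\section{Properties of the stable shift embedding}
We first bound the number of nonzeros and then prove that distances are preserved.

\subsection{Stability of matrix}
\begin{thm}\label{thm:stable}
The quadratic chain is a $q^{Cr}$-stable chain, for all $\ell$ and $L$.
\end{thm}
\begin{proof}
We use two observations.

First, if membership in $\Lambda$ depends only on the values of $m$ linear forms, then $\Pi(\Lambda)$ is $q^m$-stable. The indicator of $\Lambda$ is a linear combination of the functions $\xi\mapsto\psi(y_0(\xi))$ with $y_0$ in the span of these forms. Multiplying each $\chi_\xi$ by $\psi(y_0(\xi))$ amounts to translating the coordinates by $y_0$, which is a permutation matrix.

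Second, for an invertible linear map $M$ of $\Gamma$ and $\xi_0\in\Gamma$, the unitary $\chi_\xi\mapsto\chi_{M\xi+\xi_0}$ is $1$-stable. This is because $\chi_{M\xi+\xi_0}(y)=\psi(y(\xi_0))\chi_\xi(y\circ M)$.

For $j>\ell$ we have $T_j=I$. For $j\le\ell$ and $a_j=z$,
\[
Q_j(a)-Q_{j-1}(a)=2\phi_j\,(z\cdot f_{a,j-1})+(z\cdot z)\phi_j^2 .
\]
For fixed $z$ the right side is an affine function of $a$, and adding it to $g$ is an invertible affine map of $\Gamma$. Let $T_{j,z}$ be the corresponding $1$-stable unitary. Then $T_j=\sum_{z\in\F_q^r}T_{j,z}\Pi(\{a_j=z\})$ is $q^{2r}$-stable. Membership in $\Lambda_{j,\omega}$ depends only on the $r+1$ linear forms given by $f_{a,j}(\omega)$ and $g(\omega)$, so $G_j$ is $q^{r+1}$-stable. With Lemma~\ref{lem:exp}, all matrices of the chain are $q^{Cr}$-stable.

It remains to compare $A_j$ with $P_j$. For $j\le L_0$ we have $P_j=I\otimes uu^\top$, and Lemma~\ref{lem:exp} applies. The vectors $\chi_{(a,0)}$ span the functions that do not depend on the $W^*$ coordinate, so $P_{L_0}=\Pi(\Lambda_0)\otimes uu^\top$. The definition of $T_j$ now gives
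\[
P_{L_0+j}=\Pi(\Lambda_j)\otimes uu^\top\qquad(j\ge0).
\]
Since $\|G_j\|\le1$, replacing both copies of $B$ by $uu^\top$ changes $A_{L_0+j}$ by at most $2\eta/3$. The result is $M_j\otimes uu^\top$, where $M_j=|X|^{-1}\sum_\omega\Pi(\Lambda_{j,\omega})$. The eigenvalue of $M_j$ at $\chi_{(a,g)}$ is the fraction of $X$ on which $g-Q_j(a)$ vanishes. It equals $1$ on $\Lambda_j$ and is at most $\eta/3$ elsewhere, by Lemma~\ref{lem:code}(ii). Hence $\|M_j-\Pi(\Lambda_j)\|\le\eta/3$.
\end{proof}

\subsection{Preservation of Euclidean distances}
\begin{lem}\label{lem:shift}
For an $s_0$-stable, $k$-spread chain, the real matrix $R_0$ is $6s_0^2$-stable and $(k,\eps/4)$-RIP, and $\|R_0^\top R_0-I\|\le2$.
\end{lem}
\begin{proof}
The complex matrix is $(1+s_0+s_0^2)$-stable, and Step 2 at most doubles this count. Define $V$ as in Step 1 with $P_j$ in place of $A_j$. The two summands of $(Vx)_j$ lie in the kernel and the range of $P_j$, respectively. Therefore
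\[
\|Vx\|^2=\sum_{j=1}^L\|(I-P_j)x_j\|^2+\sum_{j=0}^{L-1}\|P_jx_j\|^2=\|x\|^2-\|P_Lx_L\|^2 .
\]
The difference $R_0-V$ has two nonzero block diagonals, each of norm at most $\eta$. So $\|R_0^*R_0-V^*V\|\le4\eta+4\eta^2\le5\eta$, whatever the length of the chain. The relative error in \eqref{eq:jl} is thus at most $1+5\eta$ for every $x$, and at most $6\eta=\eps/4$ if $x$ has at most $k$ nonzeros. Step 2 preserves both bounds.
\end{proof}

The next lemma uses two classical arguments: Stein--Tomas interpolation over finite fields \cite{MT} in part (a), and the fourth moment bound for Sidon sets \cite{Rudin} in part (b).

\begin{lem}\label{lem:spread}
(a) The quadratic chain is $q^{r\ell/4}$-spread.

(b) For $r=1$ it is also $(\eta^2N_L/2)$-spread.
\end{lem}
\begin{proof}
Recall that $P_L=\Pi(\Lambda_\ell)\otimes uu^\top$.

(a) The set $\Lambda_\ell$ is contained in $\Lambda'=\{(a,g):g(\omega_i)=a_i\cdot a_i\text{ for all }i\le\ell\}$. The forms $g\mapsto g(\omega_i)$ are linearly independent on $W$, because $U\subseteq W$. We may therefore choose linear coordinates on $\Gamma$ that begin with the $\ell$ pairs $(a_i,g(\omega_i))$. In the dual coordinates,
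\[
\Pi(\Lambda')=\Pi(S)^{\otimes\ell}\otimes I,\qquad S=\{(z,z\cdot z):z\in\F_q^r\}\subset\F_q^{r+1}.
\]
The entry of $\Pi(S)$ at two indices with difference $(w,w_0)\in\F_q^r\times\F_q$ is
\[
q^{-r-1}\sum_{z\in\F_q^r}\psi(w\cdot z+w_0\,z\cdot z).
\]
For $w_0=0$ this is $1/q$ if $w=0$, and $0$ otherwise. For $w_0\ne0$ the sum is a product of $r$ Gauss sums, so the entry has modulus $q^{-(r+2)/2}$. Thus $Z=\Pi(S)-I/q$ satisfies $\|Z\|_{2\to2}\le1$ and $\|Z\|_{1\to\infty}\le q^{-(r+2)/2}$.

Put $\theta=2/(r+2)$, $p=2/(1+\theta)$ and $p'=2/(1-\theta)$. The Riesz--Thorin theorem gives $\|Z\|_{p\to p'}\le1/q$. Since $\|I\|_{p\to p'}=1$, we get $\|\Pi(S)\|_{p\to p'}\le2/q$. Because $p\le p'$, Minkowski's inequality makes this norm submultiplicative under tensor products. If $x$ has at most $k=q^{r\ell/4}$ nonzeros, then H\"older's inequality gives
\begin{align*}
\|P_Lx\|^2&\le\langle x,(\Pi(\Lambda')\otimes I)x\rangle\le(2/q)^\ell\|x\|_p^2\\
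&\le(2/q)^\ell k^\theta\|x\|^2\le(2/v)^\ell\|x\|^2\le\eta\|x\|^2 .
\end{align*}

(b) Now $\Lambda_\ell$ is identified with $\{(f,f^2):f\in U\}$. Suppose $f_1+f_2=f_3+f_4$ and $f_1^2+f_2^2=f_3^2+f_4^2$. As $q$ is odd, $(f_1-f_3)(f_1-f_4)=0$ pointwise. One factor vanishes on at least half of $X$, and so is zero by Lemma~\ref{lem:code}(ii). Hence the sum of two elements of $\Lambda_\ell$ determines them up to order. Expanding the fourth power in the basis $\chi_\xi$ gives $\|y\|_4^4\le2\|y\|^4/N_L$ for every $y$ in the range of $P_L$. By the Cauchy--Schwarz inequality, any $k$ coordinates carry at most a fraction $\sqrt{2k/N_L}$ of $\|y\|^2$.
\end{proof}

Lemma~\ref{lem:rip}(b) would require RIP of order $t\log n$. The random permutation removes the factor $\log n$. To see this we split the input into large and small entries, as in \cite{KW,HKLNS}.

\begin{lem}\label{lem:perm}
Let $t\ge1$, and let $R_0$ be a real $(6t,\eps/4)$-RIP matrix with $n_0$ columns and $\|R_0^\top R_0-I\|\le2$. If $n\ge\max\{n_0^4,(t/\eps)^C\}$, then Steps 3 and 4 produce an $(\eps,n^{-t})$-embedding.
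\end{lem}
\begin{proof}
Fix a unit vector $x$. Call a coordinate \emph{large} if its modulus exceeds $n^{-1/8}$. There are at most $n^{1/4}$ large coordinates. Let $m=\lceil2t+4\rceil$. The probability that some copy of $R_0$ receives $m$ of them is at most
\[
n\,(n^{1/4}n_0/n)^m\le n^{1-m/2}\le n^{-t-1}.
\]
Fix a permutation for which every copy receives at most $m-1\le6t$.

Let $E$ be the Gram matrix of the output of Step 3 minus $I$, so $\|E\|\le2$. Write the permuted and signed input as $y+z$, where $y$ holds the large coordinates. Then $z=D\sigma$ for a diagonal matrix $D$ with $\|D\|\le n^{-1/8}$ and $\|D\|_F\le1$. Applying RIP to each block of $y$ and to the diagonal entries of $E$ gives
\[
|y^\top Ey|+|\operatorname{tr}(DED)|\le\tfrac{\eps}{4}(\|y\|^2+\|z\|^2)=\tfrac{\eps}{4}.
\]
Given $y$, the cross term $2z^\top Ey$ is a weighted sum of independent signs whose squared weights total at most $16n^{-1/4}$. Also $\|DED\|\le2n^{-1/4}$ and $\|DED\|_F^2\le4n^{-1/4}$. By Hoeffding's inequality and Lemma~\ref{lem:hw}, both $|2z^\top Ey|$ and $|z^\top Ez-\operatorname{tr}(DED)|$ are at most $\eps/4$, except with probability $4\exp(-c\eps^2n^{1/4})$. For $n\ge(t/\eps)^C$ this probability is at most $n^{-t}/2$.
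\end{proof}

\begin{thm}\label{thm:upper}
Let $t\ge1$, $n\ge(t/\eps)^C$ and $3n/4\le d<n$. There is an $s$-stable $(\eps,n^{-t})$-embedding $R\in\R^{d\times n}$ with $s\le(t^\rho/\eps)^C$, where $\rho$ is given by \eqref{eq:par}.
\end{thm}
\begin{proof}
It suffices to remove at least a fraction $\gamma$ of the dimensions, since zero rows can be appended. If $\gamma<1/(4t)$, we increase $\gamma$ to $1/(4t)$. The new value of $\rho$ satisfies $t^\rho\le1/\eps$, so this affects only the constant $C$. Assume from now on that $\gamma\ge1/(4t)$.

Suppose first that $\gamma\le q^{-23}$. Use the quadratic chain with $L=L_0+\ell$ and
\[
\ell=\Big\lfloor\frac{\log(1/\gamma)}{23\log q}\Big\rfloor,\qquad
r=\Big\lceil\frac{4\log(6t)}{\ell\log q}\Big\rceil .
\]
By \eqref{eq:size}, the fraction removed is at least $q^{-23\ell}\ge\gamma$, and
\[
n_0\le q^{(r+23)\ell}\le(6t)^4q^{24\ell}\le(6t)^4\gamma^{-2}\le(6t)^6 .
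\]
The chain is $6t$-spread by Lemma~\ref{lem:spread}(a). Lemmas~\ref{lem:shift} and~\ref{lem:perm} give the embedding, and Theorem~\ref{thm:stable} gives $s\le q^{Cr}$. Since $\gamma\le\eps$, we have $\ell\log q\ge\frac1{46}\log(1/\gamma)\ge\frac1{92}\log(1/(\eps\gamma))$. Hence
\[
\log s\le C\log(1/\eps)\Big(1+\frac{\log(6t)}{\log(1/(\eps\gamma))}\Big)\le C\log(t^\rho/\eps).
\]

Suppose now that $\gamma>q^{-23}$. Then $\rho\ge c$, so sparsity $(t/\eps)^C$ is enough. Let $b$ be the least power of $2$ with $b\ge(24t/\eps)^2$. Take $R_0=[\,I\ \ H\,]$, where $H$ is the orthogonal Walsh--Hadamard matrix of order $b$. The matrix $R_0^\top R_0-I$ has norm $1$ and entries of modulus at most $b^{-1/2}$. So $R_0$ is $(6t,\eps/4)$-RIP and $(b+1)$-stable. Lemma~\ref{lem:perm} applies, and $b\lfloor n/(2b)\rfloor\ge n/4$ dimensions are removed.
\end{proof}

We turn to exponentially small failure probability. Part (b) below uses a second chain. It combines tensor powers of a random subspace, as in \cite{IS}, with the Chebyshev approximation of the AND function \cite{NS}.

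\begin{thm}\label{thm:exp}
(a) For $n\ge\eps^{-C}$ there is an $\eps^{-C}$-stable $(\eps,e^{-c\eps^2n})$-embedding with $d\le n-n^{1/25}$.

(b) For every $\beta>0$ there is $\alpha=\alpha(\eps,\beta)>0$ such that, for all large $n$, there is an $n^\beta$-stable $(\eps,e^{-\alpha n})$-embedding with $d\le(1-\alpha)n$.
\end{thm}
\begin{proof}
Forming a block diagonal matrix and permuting its columns preserve RIP. By Lemmas~\ref{lem:shift} and~\ref{lem:rip}(b), a $k$-spread chain therefore yields failure probability $4e^{-\lfloor k\rfloor/40}$.

(a) Use the quadratic chain with $r=1$. Take $\ell$ maximal with $q^{24\ell}\le n$, and then $L$ maximal with $n_0\le n$. By \eqref{eq:size}, $L\ge L_0+\ell$. Maximality gives $n<\frac94\cdot9N_L$, so the chain is $(\eta^2n/42)$-spread by Lemma~\ref{lem:spread}(b). For $n\ge q^{600}$, at least $q^\ell\ge n^{1/24}/q\ge n^{1/25}$ dimensions are removed. Theorem~\ref{thm:stable} bounds the sparsity.

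(b) Choose $\ell\ge4$ so large that $h=\lceil\sqrt\ell\ln(2/\eta)\rceil$ satisfies $2h<\beta\ell$. Choose an integer $m\ge16$ with $64\ln(em)/m\le\eta/\ell$, and let $b=\lfloor(n/4)^{1/\ell}/m\rfloor$.

For a standard Gaussian $N\times b$ matrix with $N\ge b$, each of the events $\sigma_{\max}>\sqrt N+\sqrt b+a$ and $\sigma_{\min}<\sqrt N-\sqrt b-a$ has probability at most $e^{-a^2/2}$ \cite[Theorem II.13]{DS}. There are at most $(em)^b$ ways to choose $b$ rows out of $mb$. A union bound gives an $mb\times b$ matrix with $\sigma_{\min}\ge\sqrt{mb}/2$ in which any $b$ rows form a matrix of norm at most $4\sqrt{b\ln(em)}$. Let $K$ be its range, and let $J:\R^b\to\R^{mb}$ be an isometry onto $K$. Any $b$ coordinates carry at most a fraction $\eta/\ell$ of the squared norm of a vector in $K$.

Let level $j\le\ell$ be $(\CC^{mb})^{\otimes j}\otimes(\CC^b)^{\otimes(\ell-j)}$, and let $J_j$ apply $J$ to factor $j$. Then $P_j=(JJ^\top)^{\otimes j}\otimes I$. For $j\ge1$, let $M_j$ be the average over $i\le j$ of the commuting projections that apply $JJ^\top$ to factor $i$. It is the identity on the range of $P_j$, and its other eigenvalues lie in $[0,1-1/\ell]$. With the Chebyshev polynomial $\mathcal T_h$, set
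\[
A_j=\mathcal T_h\big(\tfrac{\ell}{\ell-1}M_j\big)\big/\mathcal T_h\big(\tfrac{\ell}{\ell-1}\big).
\]
The denominator is at least $\frac12(1+\sqrt{2/\ell})^h\ge\frac12e^{h/\sqrt\ell}\ge1/\eta$. So $\|A_j-P_j\|\le\eta$, and the chain is $(1+\ell mb)^h$-stable.

We show by induction on $j$ that any $b^j$ coordinates carry at most a fraction $j\eta/\ell$ of the squared norm of $y\in K^{\otimes j}$. View $y$ as a matrix with columns in $K$ and rows in $K^{\otimes(j-1)}$. Fewer than $b$ rows contain more than $b^{j-1}$ of the chosen coordinates, and these rows carry at most a fraction $\eta/\ell$. The induction hypothesis covers the other rows. The same bound holds for complex vectors, so the chain is $b^\ell$-spread.

Finally, $n_0\le4(mb)^\ell\le n$. With constants depending on $\eps$ and $\beta$, we have $N_0=b^\ell=\Omega(n)$ and $s=O(n^{2h/\ell})=o(n^\beta)$.
\end{proof}

\section{Lower bound}
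We apply powers of the error matrix to coordinate vectors and compare their $\ell_1$ and $\ell_2$ norms. This adapts the argument of Arora, Barak and Steurer \cite{ABS} for graphs with many large eigenvalues. The closest earlier lower bound for restricted isometries is that of \cite{GMM}. Here rows may be arbitrarily long and heavy, and we need the dependence on both $\eps$ and $\gamma$.

\begin{lem}\label{lem:lower}
Let $R\in\R^{d\times n}$ be $s$-sparse and $(k,\lambda)$-RIP, where $k\ge1$ is an integer and $0<\lambda\le1/4$. If the integer $h\ge1$ satisfies $(16\lambda)^{2h}<\gamma$, then $\lambda^2\gamma k<(3s)^{2h+1}$.
\end{lem}
\begin{proof}
The case $k=1$ is trivial. For $k\ge2$ put
\[
\tau=\lfloor k/2\rfloor\ge k/3,\qquad \mu=\lambda^{-1}\sqrt{s/\tau},\qquad \nu(x)=\|x\|+\mu\|x\|_1 .
\]
Sort the entries of $x$ by modulus and cut them into blocks of size $\tau$. The norms of the blocks sum to at most $\|x\|+\|x\|_1/\sqrt\tau\le\nu(x)$. Applying RIP to blocks and to pairs of blocks gives, for all $x,y$,
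\[
\|Rx\|\le\sqrt{1+\lambda}\,\nu(x),\qquad |y^\top(R^\top R-I)x|\le\lambda\nu(x)\nu(y).
\]

Let $R'$ keep only the $k$ entries of largest modulus in each row of $R$. A row $w$ of $R'$ satisfies $\|w\|^4\le\|Rw\|^2\le(1+\lambda)\|w\|^2$, so $\|w\|^2\le1+\lambda$. Every discarded entry therefore has square at most $(1+\lambda)/k\le1/\tau$. Consequently $\|(R-R')x\|\le\sqrt{s/\tau}\,\|x\|_1\le\lambda\nu(x)$. For $F=R'^\top R'-I$ we obtain
\begin{equation}\label{eq:bil}
|y^\top Fx|\le\lambda\big(1+2\sqrt{1+\lambda}+\lambda\big)\nu(x)\nu(y)\le4\lambda\nu(x)\nu(y).
\end{equation}

Write $|M|$ for the entrywise modulus of a matrix $M$. The Cauchy--Schwarz inequality on each row, together with the column sparsity, gives $\||R'|x\|^2\le(1+\lambda)s\|x\|^2$. Hence $|F|$ has norm at most $1+(1+\lambda)s\le3s$. With $\mathbf 1$ the all-ones vector, $\|F^ie_j\|_1\le(|F|^i\mathbf 1)_j$, and so $n^{-1}\sum_j\|F^ie_j\|_1^2\le(3s)^{2i}$.

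Let $a_i=\|F^i\|_F/\sqrt n$. Then $a_0=1$. Moreover $a_i\ge\sqrt\gamma$ for all $i$, because $F$ has eigenvalue $-1$ with multiplicity at least $n-d$. Suppose that $\mu(3s)^h\le\sqrt\gamma$. Then for $i\le h$,
\[
\Big(\frac1n\sum_j\nu(F^ie_j)^2\Big)^{1/2}\le a_i+\mu(3s)^i\le2a_i .
\]
Apply \eqref{eq:bil} with $x=F^ie_j$ and $y=F^{i+1}e_j$, and average over $j$. By the Cauchy--Schwarz inequality, $a_{i+1}^2\le16\lambda a_ia_{i+1}$ for $i<h$. Thus $a_h\le(16\lambda)^h<\sqrt\gamma$, a contradiction. We conclude that $\mu^2(3s)^{2h}>\gamma$, that is, $\lambda^2\gamma\tau<s(3s)^{2h}$. Since $k\le3\tau$, the lemma follows.
\end{proof}

\begin{thm}\label{thm:lower}
Let $d<n$ and $t>0$. Every $s$-sparse $(\eps,n^{-t})$-embedding $R\in\R^{d\times n}$ satisfies
\[
s\ge\eps\,t^{\rho/3}.
\]
If $R$ is $s$-stable and $t\ge4$, then also $s\ge(t^\rho/\eps)^{1/12}$.
\end{thm}
\begin{proof}
For $t<2$ the first bound follows from $s\ge1$. Otherwise Lemma~\ref{lem:rip}(a) gives a $(k,2\eps)$-RIP realization with $k=\lfloor t/2\rfloor\ge t/4$. Note that $\eps\gamma=\eps^{1/\rho}$ and $32\eps\le\sqrt\eps$. So $h=\lfloor1/\rho\rfloor\ge1$ satisfies $(32\eps)^{2h}\le\eps^h<\gamma$. Lemma~\ref{lem:lower} with $\lambda=2\eps$ yields
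\[
t<\frac{(3s)^{3/\rho}}{\eps^2\gamma}\le(3s)^{3/\rho}\eps^{-2/\rho}\le(s/\eps)^{3/\rho}.
\]

If $R$ is $s$-stable and $t\ge4$, then $k\ge2$. For the same realization, each row of $R^\top R-I$ has at most $s^2$ nonzeros, each of modulus at most $2\eps$. This matrix has eigenvalue $-1$, so $2\eps s^2\ge1$. Combining the two bounds gives $s^4\ge\eps t^{\rho/3}(2\eps)^{-3/2}\ge(t^\rho/\eps)^{1/3}$.
\end{proof}

\emph{\textbf{Remark 3}}. For $t\ge4$ in the range of Theorem~\ref{thm:upper}, the least $s$ for which an $s$-stable embedding exists is $(t^\rho/\eps)^{\Theta(1)}$. For fixed $\eps$ and growing $t$ in that range, bounded column sparsity is possible exactly when $\gamma\le t^{-\Omega(1)}$. The proofs give the same conclusions for $(t,\eps)$-RIP matrices.

\emph{\textbf{Remark 4}}. Fix $\eps$ and let $\delta=e^{-\Omega(n)}$, so that $t=\Omega(n/\log n)$. By Theorem~\ref{thm:lower}, bounded $s$ forces $n-d\le n^{1-\Omega(1)}$, and constant $\gamma$ forces $s\ge n^{\Omega(1)}$. Thus $n^{1/25}$ in Theorem~\ref{thm:exp}(a) cannot be raised to $n^{1-o(1)}$, and $n^\beta$ in part (b) cannot be lowered to $n^{o(1)}$.

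\section{Conclusion}
One nonzero per column cannot give the guarantee stated for the S-SSE. With more nonzeros, stable matrices gain substantially from a compression factor close to $1$: the linear dependence of the sparsity on $t=\log(1/\delta)/\log n$ becomes a power $t^{\Theta(\rho)}$, and no distribution does better. Our constants are large and have not been optimized, so the results describe asymptotic limits and make no claim about practical performance.

Two questions remain open. What is the exact constant in the exponent? Can the exponent $O(\rho)$ still be attained for constant $\gamma$ when $\delta=e^{-\Omega(n)}$, where Theorem~\ref{thm:exp}(b) does not match the lower bound in its dependence on $\gamma$?

\end{document}
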